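# The absolute convergence of Volterra series in reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoryeva and Ortega expanded analytic reservoir filters in Volterra series for inputs that satisfy a summability condition. We determine how far that condition can be relaxed if the series is to converge absolutely. We consider holomorphic reservoir maps with a scalar input in the complex unit disc. They are assumed to preserve the unit ball of some norm on $\mathbb C^N$, to fix the origin under zero input, and to contract the state with constant $c<1$. Writing $T=1/(1-c)$, we prove that the largest input amplitude that guarantees absolute convergence in this class is, up to absolute constants,
$$1\Big/\min\Big\{N,\sqrt{N\log(1+T/N)}\Big\}.$$
In particular, it is bounded below in terms of the dimension alone, however long the memory of the reservoir. When the dimension is unrestricted, the threshold is exactly $\sqrt{1-c^2}$. The examples that show the sharpness of both statements are state-affine systems with real coefficients.

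## 1 Introduction

**Context and preliminary discussion.** A reservoir system transforms an input sequence $\mathbf z$ into an output sequence $\mathbf y$ through the equations
$$x_t=F(x_{t-1},z_t),\qquad y_t=h(x_t).\tag{1.1}$$
When $F$ and $h$ are analytic, the output can be expanded around a stable rest state in monomials of the past inputs. The result is the ***Volterra series*** of the system.

Absolute convergence of this series allows its terms to be reordered or pruned, and makes the output insensitive to small relative errors in the coefficients. As we show in Proposition 2.2, it also decides whether the filter can be approximated by finite Volterra series whose coefficient sums remain bounded.

Grigoryeva and Ortega study the analyticity of reservoir filters for the supremum norm in [Grig 19, Section 5.4]. In that setting, their Theorem 6.1 provides a Volterra expansion for inputs with $\sum_t|z_t|<\infty$, a condition that excludes every persistent signal. We ask how large a persistent input can be, given only the dimension and the contraction constant of the reservoir.

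**Important existing results.** Without a state-space structure, no persistent input is allowed. The inputs at which every bounded holomorphic functional on the unit ball of $\ell^\infty$ has an absolutely convergent expansion belong to $\ell^{2+\varepsilon}$ for all $\varepsilon>0$; see [Bohn 31, Baya 17]. For functions of $n$ variables, the related Bohr radius is asymptotic to $\sqrt{(\log n)/n}$ [Defa 11, Baya 14]. This remains true for functions with a contractive transfer function realization of unrestricted dimension [Knes 24].

In systems theory, absolute convergence is measured by the gain bound function of [Boyd 84]. Majorant methods give computable convergence radii for individual systems [Heli 11, Xiao 14]. The elementary majorant, in which each matrix is replaced by its norm, only guarantees a radius of order $1-c$, even for state-affine systems.

The closest earlier result is that of Boyd and Doyle [Boyd 87]. They prove that the $\ell^1$ norm of the impulse response of a stable scalar linear system of order $N$ is at most $2N+1$ times its $H^\infty$ norm, and that this factor is sharp. There is also a Boolean analog of our question, the Fourier growth of branching programs of bounded width. The known bounds there involve logarithms of the length in general [Chat 18] and are independent of the length for regular programs [Lee 22].

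**Main contributions of the paper.** Section 2 defines the class $\mathcal R(N,c)$ of holomorphic $c$-contracting reservoir maps with scalar input, together with its worst-case radius of absolute convergence $\rho(N,c)$. The norm on the state space is arbitrary. The hypotheses are imposed on a complex domain, and amplitudes are measured relative to the input disc.

- Theorem 3.1 shows that $\inf_N\rho(N,c)=\sqrt{1-c^2}$.
- Theorem 5.1, our main result, determines $\rho(N,c)$ up to absolute constants. In terms of the memory length $T=1/(1-c)$ there are three regimes:

| Memory length | Order of $\rho(N,c)$ |
|---|---|
| $T\le N$ | $T^{-1/2}$ |
| $N\le T\le Ne^N$ | $(N\log(1+T/N))^{-1/2}$ |
| $T\ge Ne^N$ | $N^{-1}$ |

- Corollary 4.5 obtains a radius of order $1/N$ for state-affine systems with linear readouts, with no contraction hypothesis. It requires a rest state at the origin and an output that is bounded for inputs in the complex unit disc.

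**Organization of the paper.**

- Section 2 introduces the Volterra radius and explains its meaning.
- Section 3 treats reservoirs of unrestricted dimension.
- Section 4 contains the main estimate, which concerns products of contractions in a finite-dimensional normed space.
- Section 5 applies that estimate to nonlinear reservoirs and constructs the matching examples.

The auxiliary statements are proved in the appendices.

## 2 Analytic reservoir systems and their Volterra series

Let $\mathbb D$ be the open unit disc and let $\mathbb B$ be the open unit ball of a norm on $\mathbb C^N$. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 2.1.** For $0<c<1$, the class $\mathcal R(N,c)$ consists of the holomorphic maps $F:\mathbb B\times\mathbb D\to\mathbb B$, for all choices of the norm, such that
$$F(0,0)=0,\qquad \|F(x,z)-F(x',z)\|\le c\|x-x'\|.$$
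A ***readout*** is a bounded holomorphic function $h:\mathbb B\to\mathbb C$.

A real analytic reservoir map with $\|D_xF\|<c$ at a fixed point takes this form after complexification, translation, restriction, and rescaling. One may use the complexified norm $\sup_\phi\|\operatorname{Re}(e^{i\phi}x)\|$, which preserves the norms of real matrices.

The Schwarz lemma gives $\|F(x,z)\|\le\max\{\|x\|,|z|\}$. If $\|\mathbf z\|_\infty\le s<1$, the closed ball of radius $s$ is therefore invariant, and by contractivity (1.1) has a unique solution in $\mathbb B$ indexed by $t\le0$. We denote its value at time zero by $H(\mathbf z)$.

Let $X^L(z_0,\dots,z_{1-L})$ be the state at time zero obtained from $x_{-L}=0$. Then $X^L\to H$. Moreover, $X^{L-1}$ is obtained from $X^L$ by setting the oldest variable equal to zero. The Taylor coefficients of the functions $h\circ X^L$ are hence consistent and define the Volterra series
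$$\sum_\alpha g_\alpha\mathbf z^\alpha,\tag{2.1}$$
where $\alpha$ runs over the finitely supported multi-indices. This is the expansion in [Grig 19, Theorem 6.1] with equal monomials collected. Its ***gain bound function*** is
$$\mathcal G_h(r):=\sum_{\alpha\ne0}|g_\alpha|r^{|\alpha|}.$$
We define the ***Volterra radius*** of $F$ and its worst-case value by
$$\rho(F):=\sup\{r\in[0,1):\mathcal G_h(r)<\infty\text{ for every readout }h\},\qquad \rho(N,c):=\inf_{F\in\mathcal R(N,c)}\rho(F).$$

**Proposition 2.2.** *Let $F\in\mathcal R(N,c)$.*

**(i)** *Let $\|\mathbf z\|_\infty<1$. If $\limsup_{t\to-\infty}|z_t|<\rho(F)$, then (2.1) converges absolutely to $h(H(\mathbf z))$ for every readout. If $\inf_t|z_t|>\rho(F)$, absolute convergence fails for some readout.*

**(ii)** *Let $0<r<1$. If $\mathcal G_h(r)<\infty$, the finite truncations of (2.1) converge to $h\circ H$ uniformly on $\|\mathbf z\|_\infty\le r$. If $\mathcal G_h(r)=\infty$, every sequence of finite Volterra series that converges pointwise to $h\circ H$ on the real inputs with $\|\mathbf z\|_\infty\le r$ has gain bounds at $r$ that tend to infinity.*

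**Remark 2.3.** The failure of absolute convergence is not caused by a singularity of the filter. Theorem 3.1 gives $\rho(F)>0$, so the coefficients of each fixed degree are summable. Summed degree by degree, (2.1) is the Taylor series of $\zeta\mapsto h(H(\zeta\mathbf z))$ evaluated at $\zeta=1$, and it converges whenever $\|\mathbf z\|_\infty<1$. Beyond the Volterra radius, that convergence can depend on cancellations.

## 3 The Volterra radius for reservoirs of unrestricted dimension

**Theorem 3.1 (The dimension-free threshold).** *For every $0<c<1$,*
$$\inf_{N\ge1}\rho(N,c)=\sqrt{1-c^2}.$$

**Proof.** Let $r<\sqrt{1-c^2}$ and choose $s<1$ with $r<s\sqrt{1-c^2}$. A readout $h$ is Lipschitz on the closed ball of radius $s$, say with constant $K$. On the polydisc of radius $s$ we thus have
$$|h\circ X^L-h\circ X^{L-1}|\le Kc^{L-1}.$$
Parseval's identity and the Cauchy–Schwarz inequality, applied to each of these differences, give
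$$\mathcal G_h(r)\le\sum_{L\ge1}Kc^{L-1}(1-r^2/s^2)^{-L/2}<\infty.$$

Conversely, let $\sqrt{1-c^2}<r'<r<1$. There are $n\ge2$ and $k$ such that $\binom{n+k-1}{k}r^{2k}c^{2n}>2$. Otherwise, for all $n\ge 2$,
$$\Big(\frac{c^2}{1-r'^2}\Big)^n=c^{2n}\sum_{k\ge0}\binom{n+k-1}{k}r'^{2k}\le\frac{2}{1-r'^2/r^2},$$
although the left side is unbounded. We can hence choose a set $\mathcal A$ of multi-indices of degree $k$ in $n$ variables whose cardinality $M$ is a power of two and satisfies $\sqrt M r^kc^n>1$.

Let $O$ be a real orthogonal $M\times M$ matrix with entries $\pm M^{-1/2}$, let $e$ be a coordinate vector, and put $D_l(z):=\operatorname{diag}(z^{a_l})_{a\in\mathcal A}$. On the Euclidean space $(\mathbb C^M)^n$ define
$$F(x,z):=c\big(D_1(z)x^2,\dots,D_{n-1}(z)x^n,D_n(z)Ox^1\big)+(1-c)z\,(e,0,\dots,0).$$
This map belongs to $\mathcal R(nM,c)$. Let $h(x)$ be the sum of the entries of $x^1$.

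The term injected at time $-nm$ goes around the cycle $m$ times and selects an element of $\mathcal A$ on each turn. Each of these $M^m$ selections produces a monomial of degree $km+1$ with coefficient $\pm(1-c)c^{nm}M^{-m/2}$. All the monomials are distinct, because the oldest variable determines $m$ and the other exponents determine the selection. Consequently,
$$\mathcal G_h(r)=(1-c)r\sum_{m\ge0}(\sqrt M r^kc^n)^m=\infty.\qquad\blacksquare$$

**Remark 3.2.** Chains of Hadamard matrices go back to [Bohn 31] and are also used in [Knes 24]. A condition of the form $c^2+r^2<1$ appears in the construction of the infinite-dimensional Volterra reservoir in [Gono 22].

## 4 Products of contractions in finite-dimensional normed spaces

In this section $E$ is a complex normed space of dimension at most $d$. For an operator $P$ on $E$ with $\|P\|\le1$, define
$$\mathcal B_P:=\{f'(0)\mid f:\mathbb D\to L(E)\text{ holomorphic},\ \|f\|\le1,\ f(0)=P\}.$$
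This is the Kobayashi indicatrix of the operator ball at $P$. It is convex and balanced, it consists of operators of norm at most one, and it is closed by Montel's theorem. When $\|P\|<1$ it is a neighborhood of zero, and hence the closed unit ball of a norm.

**Lemma 4.1.**

**(i)** *If $f(\zeta)=P+\sum_{m\ge1}f_m\zeta^m$ satisfies $\|f\|\le1$ on $\mathbb D$, then $f_m\in\mathcal B_P$ for all $m\geq1$.*

**(ii)** *If $B\in\mathcal B_P$ and $B'\in\mathcal B_{P'}$, then $BP'+PB'$ and $BB'$ belong to $\mathcal B_{PP'}$.*

Fix an operator $A$ with $\|A\|\le1$. We need to bound sums of absolute values of matrix coefficients of the products $A^{j_0}B_1A^{j_1}B_2\cdots B_k$, where $B_l\in\mathcal B_A$. We first bound certain signed sums of these products, independently of the dimension. We then compute the cost of passing from absolute values to such signed sums.

### 4.1 Signed sums

Let $I$ be a finite interval of integers and let $n_1,\dots,n_{k-1}$ be positive integers. A ***configuration*** consists of positions $t_1,\dots,t_k\in I$ and integer ***cuts*** $\tau_1,\dots,\tau_{k-1}$ such that
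$$\tau_l-n_l\le t_l<\tau_l\le t_{l+1}<\tau_l+n_l,\qquad 1\le l<k.$$
For each $l$, choose $C_l\in\mathcal B_A$. It may depend on $t_l$ and on those of the two cuts $\tau_{l-1},\tau_l$ that exist, but on no other part of the configuration. The ***word*** of a configuration is the product over $t\in I$, written from left to right in increasing order, with the factor $C_l$ at $t_l$ and the factor $A$ elsewhere.

**Lemma 4.2.** *The sum of the words of all configurations, divided by $n_1\cdots n_{k-1}$, belongs to $16^{k-1}\mathcal B_{A^{|I|}}$.*

The constant does not depend on the scales $n_l$, which may be of very different sizes.

### 4.2 From absolute values to signed sums

The next statement replaces one gap $A^j$ by a cut at a single scale. It is a matrix relative of the Boyd–Doyle inequality [Boyd 87] and of the inequalities for rational functions of given degree in [Dynk 00].

**Lemma 4.3.** *There is an absolute constant $C_0$ with the following property. Let $0<\lambda<1$ and put*
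$$\kappa=\kappa(d,\lambda):=C_0\min\Big\{d,\sqrt{d\log\tfrac{2}{1-\lambda}}\Big\}.$$
*For any finite families $v_\mu\in E^*$ and $u_\nu\in E$, there are $n\ge1$ and scalars $|\varepsilon_{b\nu}|\le1$ such that the vector $x=\sum_{0\le b<n}\sum_\nu\varepsilon_{b\nu}A^bu_\nu$ satisfies*
$$\sum_{j\ge0}\sum_{\mu,\nu}\lambda^j|v_\mu(A^ju_\nu)|\le\frac\kappa n\sum_{0\le a<n}\sum_\mu|v_\mu(A^ax)|.$$

We call a countable family $(B_i)$ ***admissible*** for $A$ when every finite sum $\sum_i\varepsilon_iB_i$ with $|\varepsilon_i|\le1$ belongs to $\mathcal B_A$.

**Theorem 4.4 (Absolute sums of products).** *Let $\|A\|\le1$ and let $(B_i)$ be admissible for $A$. Let $u\in E$ and $v\in E^*$ have norm at most one, and suppose that $Au=u$. Then, for all $k\ge1$ and $0<\lambda<1$,*
$$\sum_{i_1,\dots,i_k}\ \sum_{j_0,\dots,j_{k-1}\ge0}\lambda^{j_1+\dots+j_{k-1}}\big|v(A^{j_0}B_{i_1}A^{j_1}\cdots A^{j_{k-1}}B_{i_k}u)\big|\le(16\kappa)^{k-1}.$$

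**Proof.** It suffices to consider finitely many $B_i$ and to restrict all exponents to $j_l<n_0$, with $n_0$ arbitrary.

We treat the gaps $j_{k-1},\dots,j_1$ in that order using Lemma 4.3. At each step, the functionals $v_\mu$ are all the products to the left of the gap, including $v$ and their powers of $\lambda$. At the first step the vectors $u_\nu$ are the $B_iu$. We obtain a scale $n_{k-1}$ and a vector
$$x_{k-1}=\sum_{b<n_{k-1}}A^bC_k(b)u,$$
where $C_k(b)\in\mathcal B_A$ by admissibility.

Once the gap $j_l$ has been treated, the vectors to the right of the next gap are $n_l^{-1}B_iA^ax_l$, indexed by $i$ and by $a<n_l$. The next application of the lemma therefore produces
$$x_{l-1}=\frac1{n_l}\sum_{b<n_{l-1}}\sum_{a<n_l}A^bC_l(b,a)A^ax_l,\qquad C_l(b,a)\in\mathcal B_A.$$
At the last gap $j_0$ only the functional $v$ remains, so the absolute values can be removed at no cost by choosing phases. This defines $x_0$ by the same formulas and bounds the original sum by $\kappa^{k-1}|v(x_0)|$.

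Put $\tau_0=0$, and for the indices in $C_l(b,a)$ put $t_l=\tau_{l-1}+b$ and $\tau_l=t_l+1+a$. The terms of $x_0$ are then indexed by the configurations in a sufficiently long interval $I$ that starts at zero. The restriction $t_1<n_0$ is imposed by setting $C_1=0$ when it fails. Since $Au=u$, the factors after $t_k$ have no effect. Thus $x_0$ is the normalized sum in Lemma 4.2 applied to $u$, and $\|x_0\|\le16^{k-1}$. $\blacksquare$

**Corollary 4.5 (State-affine systems with bounded output).** *Let $F(x,z)=p(z)x+q(z)$ on $\mathbb C^N$, with $p$ and $q$ holomorphic on $\mathbb D$ and $q(0)=0$, and let $h$ be linear. Suppose that all outputs produced from the zero state by finite input strings in $\mathbb D$ have modulus at most one. Then $\mathcal G_h(r)\le4r$ for $r\le1/(CN)$.*

**Proof.** Put
$$\hat p(z)=\begin{pmatrix}p(z)&q(z)\\0&1\end{pmatrix}=\sum_{m\ge0}\hat p_mz^m,\qquad u=(0,1),\qquad v=(h,0).$$
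On the span of the vectors $\hat p(z_1)\cdots\hat p(z_l)u$, $l\ge0$, consider the seminorm
$$\|x\|:=\sup_{l\ge0,\ z_i\in\mathbb D}|v(\hat p(z_1)\cdots\hat p(z_l)x)|.$$
It is finite by hypothesis. Let $E$ be the quotient by its kernel. Then $\dim E\le N+1$, and $u$, $v$, and all the operators $\hat p(z)$ have norm at most one on $E$.

The operator $A=\hat p_0$ fixes $u$. For $r\le1/2$, the family $(r^m\hat p_m/(2r))_{m\ge1}$ is admissible by Lemma 4.1 and convexity. The Volterra coefficients are the numbers $v(A^{j_0}\hat p_{m_1}\cdots A^{j_{k-1}}\hat p_{m_k}u)$. Letting $\lambda\to1$ in Theorem 4.4 gives
$$\mathcal G_h(r)\le\sum_{k\ge1}(2r)^k\big(16C_0(N+1)\big)^{k-1},$$
which implies the claim. $\blacksquare$

## 5 The Volterra radius for reservoirs of a given dimension

**Theorem 5.1 (The sharp dependence on dimension and memory).** *Put $T=1/(1-c)$ and*
$$\Lambda:=\min\Big\{N,\sqrt{N\log(1+T/N)}\Big\}.$$
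*There is an absolute constant $C$ such that, for all $N\ge1$ and $0<c<1$,*
$$\frac1{C\Lambda}\le\rho(N,c)\le\frac C\Lambda.$$
*The upper bound is realized by bilinear systems with real coefficients, the Euclidean norm, and linear readouts. Moreover, for every $F\in\mathcal R(N,c)$ and every readout,*
$$\mathcal G_h(r)\le32\,r\sup|h|\qquad\text{whenever } r\le\frac1{CN}.\tag{5.1}$$

### 5.1 Convergence for nonlinear reservoir maps

Fix $r>0$. For a formal power series $\xi=\sum_\alpha\xi_\alpha\mathbf z^\alpha$ with coefficients in a normed space, define
$$[\xi]:=\sup_{\|v\|\le1}\sum_\alpha|v(\xi_\alpha)|r^{|\alpha|}.$$
Equivalently, $[\xi]$ is the supremum of the norms of the finite sums $\sum_\alpha\varepsilon_\alpha r^{|\alpha|}\xi_\alpha$ with $|\varepsilon_\alpha|\le1$.

**Lemma 5.2.** *Let $E$ and $E'$ be finite-dimensional normed spaces with $\dim E\le d$. Let $\Phi=\sum_{m\ge1}\Phi_m$, where $\Phi_m:E\to E'$ is an $m$-homogeneous polynomial bounded by one on the unit ball. If $\xi$ is an $E$-valued series without constant term and $[\xi]\le1/(8\sqrt d)$, then $[\Phi(\xi)]\le2[\xi]$.*

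In the next proposition the input has $N$ components, so that we can later group $N$ time steps into one. The definitions of $X^L$ and $\mathcal G_h$ are unchanged, with one variable for each component at each time.

**Proposition 5.3.** *Let $F:\mathbb B\times\mathbb D^N\to\mathbb B$ be holomorphic, with $F(0,0)=0$, and suppose that it contracts the state with constant $c$. If*
$$r\le\frac1{C\min\{N,\sqrt{N\log(2T)}\}},$$
*then $[X^L]\le16r$ for every $L$, and $\mathcal G_h(r)\le32r\sup|h|$ for every readout.*

**Proof.** Write
$$F(x,z)=(A+Q(x,z))x+q(z),$$
where $A=D_xF(0,0)$, $q(z)=F(0,z)$, and $A+Q(x,z)=\int_0^1D_xF(sx,z)\,ds$. Then $\|A+Q\|\le c$ and $Q(0,0)=0$.

*Norms for the two perturbations.* We measure $Q$ in the norm whose unit ball is $\mathcal B_A$, and $q$ in the norm whose unit ball is
$$\mathcal V:=\{y\in\mathbb C^N:\|Ax+y\|\le1\text{ for all }\|x\|\le1\}.$$
Let $(x,z)\in\mathbb B\times\mathbb D^N$. Lemma 4.1 (i), applied to $A+Q(\zeta x,\zeta z)$, shows that each homogeneous part $Q_m(x,z)$ belongs to $\mathcal B_A$. The coefficient of $\zeta^m$ in $F(\zeta^mx,\zeta z)$ is $Ax+q_m(z)$, so Cauchy's inequality gives $q_m(z)\in\mathcal V$. Lemma 5.2 therefore applies to both $Q$ and $q$ in these norms.

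*Reduction to Theorem 4.4.* Let $\lambda=2/(3-c)$, so that $1-\lambda\ge1/(3T)$. Equip $E=\mathbb C^N\oplus\mathbb C$ with the maximum of the two norms, and put $\hat A=(\lambda^{-1}A)\oplus1$ and $u=(0,1)$. For $B\in\mathcal B_A$ and $y\in\mathcal V$, define
$$\hat B(x,s)=(Bx,0),\qquad\hat y(x,s)=(sy,0).$$
We have
$$\lambda^{-1}A=\tfrac12A+\tfrac12(2-c)A,\qquad\|(2-c)A\|\le1.$$
If $f$ is a function that exhibits $B\in\mathcal B_A$, then $\frac12(f(\zeta)+(2-c)A)\oplus1$ has norm at most one on $\mathbb D$. So does $\hat A+\zeta\hat y/2$. Hence $\|\hat A\|\le1$, and by convexity
$$(\hat B+\hat y)/4\in\mathcal B_{\hat A}.\tag{5.2}$$
Let $\kappa=\kappa(N+1,\lambda)$. We choose the constant in the statement so large that $16r\le1/(8\sqrt{2N})$ and $4096\kappa r\le1$.

*Induction on $L$.* We have $X^0=0$. Suppose that $[X^{L-1}]\le16r$, and let $\sigma$ shift all variables one step into the past. For the maximum norm on the product of the state and input spaces, the series $\xi=(\sigma X^{L-1},z_0)$ satisfies $[\xi]\le16r$. By Lemma 5.2,
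$$[Q(\xi)]\le32r,\qquad[q(z_0)]\le2r.$$
Let $Q_\alpha$ and $q_\beta$ be the coefficients of these two series. By (5.2), the operators
$$\frac{r^{|\alpha|}\hat Q_\alpha}{128r}\qquad\text{and}\qquad\frac{r^{|\beta|}\hat q_\beta}{8r}$$
together form an admissible family for $\hat A$.

Iteration of the state equation gives
$$X^L=\sum_{t=0}^{L-1}(A+Q^{(0)})\cdots(A+Q^{(t-1)})\,q(z_{-t}),\qquad Q^{(t)}:=\sigma^tQ(\sigma X^{L-1-t},z_0).$$
Each $Q^{(t)}$ is obtained from $Q(\xi)$ by setting some variables equal to zero and renaming the others. Its coefficients thus form a subfamily of $(Q_\alpha)$.

Expand the products, write $A^j=\lambda^j(\lambda^{-1}A)^j$, and use the triangle inequality before collecting monomials. By Theorem 4.4, the terms with $k$ factors $Q$ and one factor $q$ contribute at most $8r(128r)^k(16\kappa)^k$ to $[X^L]$. Therefore
$$[X^L]\le8r\sum_{k\ge0}(2048\kappa r)^k\le16r.$$

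Finally, the homogeneous parts of $h$ are bounded by $\sup|h|$. Lemma 5.2 gives $[h(X^L)-h(0)]\le32r\sup|h|$, and we let $L\to\infty$. $\blacksquare$

**Proof of the lower bound in Theorem 5.1.** Apply Proposition 5.3 to the map that performs $N$ consecutive steps of $F$. It has the same Volterra series as $F$, and its contraction constant is $c^N$. Since $c^N\le e^{-N/T}\le(1+N/T)^{-1}$, its memory length is at most $1+T/N$. Hence $\mathcal G_h(r)\le32r\sup|h|$ for
$$r\le\frac1{C\min\{N,\sqrt{N\log(2+2T/N)}\}}.$$
This proves (5.1), and it proves the lower bound when $T\ge N$.

When $T<N$, we have $\Lambda^2\ge T\log2$, while Theorem 3.1 gives $\rho(N,c)\ge\sqrt{1-c^2}\ge T^{-1/2}$. $\blacksquare$

### 5.2 Bilinear systems with the smallest radius

The examples are linear systems in a feedback loop whose gain is the input. The linear part combines widely separated time scales, as in [Boyd 87], with a Rudin–Shapiro polynomial. We use two classical facts.

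- If $m$ is a power of two, there is a polynomial $R$ of degree $m-1$ with coefficients $\pm1$ and $|R|\le\sqrt{2m}$ on $\mathbb D$ [Rudi 59].
- Let $\Theta(\zeta)=\sum_{j\ge1}\theta_j\zeta^j$ be a real rational function of degree at most $N$ with $|\Theta|\le1$ on $\mathbb D$. By the bounded real lemma [Vaid 85], there are a real $N\times N$ matrix $A$, a real column $u$, and a real row $v$ such that $\theta_j=vA^{j-1}u$ and $\begin{pmatrix}A&u\\v&0\end{pmatrix}$ has Euclidean operator norm at most one.

**Lemma 5.4.** *Let $S\ge1$ be an integer and let $m$ be a power of two. There is a real rational function $\Theta(\zeta)=\sum_{j\ge1}\theta_j\zeta^j$ of degree at most $mS$ such that $|\Theta|\le1$ on $\mathbb D$ and*
$$\sum_{j\le8m64^S}|\theta_j|\ge\frac{S\sqrt m}{6}.$$

**Proof of the upper bound in Theorem 5.1.** If $c<1/2$, then $\Lambda\le\sqrt T<\sqrt2$ and the claim follows from $\rho(F)\le1$. Suppose that $c\ge1/2$, so that $c^T\ge1/4$. Set
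$$S:=\max\big\{1,\min\{N,\lfloor\log_{64}(T/N)\rfloor\}\big\},$$
and let $m$ be the largest power of two not exceeding $\min\{N/S,T\}$. Then
$$mS\le N,\qquad m64^S\le64T,\qquad S\sqrt m\ge\Lambda/C.\tag{5.3}$$
Indeed, if $T\ge64N$, then $64^S\le T/N$ and $S\sqrt m\ge\sqrt{NS/2}$. If $T<64N$, then $S=1$ and $T\ge m\ge T/128\ge\Lambda^2/128$.

Take $\Theta$ from Lemma 5.4, realize it by $(A,u,v)$ as above, and define
$$F(x,z):=c(A+z\,uv)x+(1-c)z\,u,\qquad h(x):=vx.$$
Applying the contractive block matrix to $(x,z\,vx)$ gives
$$\|(A+z\,uv)x\|^2+|vx|^2\le\|x\|^2+|z|^2|vx|^2.$$
Thus $\|A+z\,uv\|\le1$ on $\mathbb D$. Since $\|u\|\le1$, we have $F\in\mathcal R(N,c)$.

The output satisfies
$$y_t=\sum_{j\ge1}c^j\theta_j\,z_{t-j+1}\Big(y_{t-j}+\frac{1-c}{c}\Big).$$
The monomial $z_{1-j_1}z_{1-j_1-j_2}\cdots z_{1-j_1-\dots-j_k}$ therefore has coefficient $\frac{1-c}c\prod_lc^{j_l}\theta_{j_l}$ in $y_0$, and different tuples give different monomials. Hence
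$$\mathcal G_h(r)=\frac{1-c}c\sum_{k\ge1}\Big(r\sum_{j\ge1}c^j|\theta_j|\Big)^k.$$
By Lemma 5.4 and (5.3),
$$\sum_jc^j|\theta_j|\ge c^{512T}S\sqrt m/6\ge\Lambda/C.$$
It follows that $\rho(F)\le C/\Lambda$. $\blacksquare$

**Remark 5.5.** These examples also show that the order $1/N$ in Corollary 4.5 is optimal. We have made no attempt to optimize the absolute constants. We do not know whether contractivity can be replaced by boundedness of the output, as in that corollary, for reservoir maps that are nonlinear in the state.

## 6 Appendices

We use Grothendieck's theorem in its factorization form [Pisi 12], together with the bound $K_G^{\mathbb C}<\sqrt2$ [Haag 87]. For a finite complex matrix $M$, let
$$\|M\|_{\infty\to1}:=\max_{|\varepsilon_\nu|\le1}\sum_\mu\Big|\sum_\nu M_{\mu\nu}\varepsilon_\nu\Big|.$$
The theorem provides probability vectors $\pi,\pi'$ such that, for all $\xi,\xi'$,
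$$\Big|\sum M_{\mu\nu}\xi_\mu\xi'_\nu\Big|\le\sqrt2\,\|M\|_{\infty\to1}\Big(\sum\pi_\mu|\xi_\mu|^2\Big)^{1/2}\Big(\sum\pi'_\nu|\xi'_\nu|^2\Big)^{1/2}.\tag{6.1}$$

After deleting zero rows and columns, we can write $M_{\mu\nu}=\sqrt{\pi_\mu\pi'_\nu}\,M'_{\mu\nu}$, where $M'$ has the same rank as $M$ and operator norm at most $\sqrt2\|M\|_{\infty\to1}$. Denoting the Hilbert–Schmidt norm by $\|\cdot\|_{\rm HS}$, the Cauchy–Schwarz inequality yields
$$\sum|M_{\mu\nu}|\le\|M'\|_{\rm HS}\le\sqrt{2\operatorname{rank}M}\;\|M\|_{\infty\to1}.\tag{6.2}$$

### 6.1 Proof of Proposition 2.2

**(i)** Choose $r<\rho(F)$ and $L$ such that $|z_t|\le r$ for $t\le-L$. The map $h\mapsto|h(0)|+\mathcal G_h(r)$ is finite on the Banach space of readouts and is a supremum of continuous seminorms. By the uniform boundedness principle, it is at most $K\sup|h|$ for some $K$.

Expand the output in the $L$ most recent inputs. The coefficients are holomorphic functions of $x_{-L}\in\mathbb B$, bounded by $\sup|h|$ by Cauchy's inequality. Treating them as readouts, we obtain
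$$\sum_\alpha|g_\alpha\mathbf z^\alpha|\le K\sup|h|\prod_{-L<t\le0}(1-|z_t|)^{-1}<\infty.$$
The sum of the series is $\lim_Lh(X^L(\mathbf z))=h(H(\mathbf z))$. The divergence statement follows from the definition of $\rho(F)$.

**(ii)** The first claim is the Weierstrass test. For the second, suppose that the gain bounds are bounded along a subsequence. The constant terms converge, as evaluation at zero shows. We can therefore pass to a further subsequence along which all the coefficients converge.

By Fatou's lemma, the limit series has a finite gain bound at $r$. By dominated convergence, it equals $h\circ H$ on the finitely supported real inputs with $\|\mathbf z\|_\infty<r$. Its coefficients are hence the $g_\alpha$, which contradicts $\mathcal G_h(r)=\infty$. $\blacksquare$

### 6.2 Proof of Lemma 4.1

**(i)** We use Wiener's averaging argument [Bohr 14]. The average of $f(\omega\zeta)$ over the $m$-th roots of unity is $P+f_m\zeta^m+f_{2m}\zeta^{2m}+\cdots$. It is a holomorphic function of $\zeta^m$ of norm at most one, so $f_m\in\mathcal B_P$.

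**(ii)** Let $f$ and $\tilde f$ be functions that correspond to $B$ and $B'$. The derivative of $f\tilde f$ at zero is $BP'+PB'$. The average of $f(\omega\zeta)\tilde f(\bar\omega\zeta)$ over $|\omega|=1$ is $PP'+BB'\zeta^2+\cdots$, a holomorphic function of $\zeta^2$ of norm at most one. $\blacksquare$

### 6.3 Proof of Lemma 4.2

Repeated use of the first assertion in Lemma 4.1 (ii) gives the following rule.

> $(*)$ Let $I_i$ be disjoint subintervals of $I$ and let $Y_i\in\mathcal B_{A^{|I_i|}}$. For each $i$, replace the factors of $A^{|I|}$ indexed by $I_i$ with $Y_i$. The sum over $i$ of the resulting products belongs to $\mathcal B_{A^{|I|}}$.

Define $\gamma_1=1$ and $\gamma_k=4\sum_{m=1}^{k-1}\gamma_m\gamma_{k-m}$. Then $\gamma_k$ is $4^{k-1}$ times the $(k-1)$-th Catalan number, so $\gamma_k\le16^{k-1}$. We prove by induction that the normalized sum $Z$ belongs to $\gamma_k\mathcal B_{A^{|I|}}$. For $k=1$ this is $(*)$.

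Let $k\ge2$ and $\Sigma=n_1+\dots+n_{k-1}$. Fix $m$ and consider the configurations with $\tau_m=\tau$. Their first $m$ positions lie in $I\cap[\tau-2\Sigma,\tau)$, and the others lie in $I\cap[\tau,\tau+2\Sigma)$.

Once $\tau$ is fixed, no constraint and no factor involves variables from both sides. The sum of the words thus factors into two sums of the same type, on these two intervals. The constraints $t_m\ge\tau-n_m$ and $t_{m+1}<\tau+n_m$ are imposed by setting $C_m$ or $C_{m+1}$ equal to zero when they fail.

Divide by $\prod_{l\ne m}n_l$. By induction and the second assertion in Lemma 4.1 (ii), the part of the product indexed by $I_\tau:=I\cap[\tau-2\Sigma,\tau+2\Sigma)$ belongs to $\gamma_m\gamma_{k-m}\mathcal B_{A^{|I_\tau|}}$. All the other factors are equal to $A$.

The windows $I_\tau$ are disjoint when $\tau$ runs through one residue class modulo $4\Sigma$. Applying $(*)$ to each class and adding the results, we obtain
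$$n_mZ\in4\Sigma\,\gamma_m\gamma_{k-m}\,\mathcal B_{A^{|I|}}.$$
Now sum over $m$ and divide by $\Sigma$. Convexity gives $Z\in\gamma_k\mathcal B_{A^{|I|}}$. $\blacksquare$

### 6.4 Proof of Lemma 4.3

Let $G_j$ be the matrix with entries $\lambda^{j/2}v_\mu(A^ju_\nu)$, and let $|G_j|_1$ be the sum of the absolute values of its entries. Consider the block Hankel matrices $\Gamma_n=(G_{a+b})_{0\le a,b<n}$ and put
$$\eta:=\max_{n\ge1}\frac1n\|\Gamma_n\|_{\infty\to1}.$$
The maximum exists because $G_j$ decays exponentially. It suffices to prove that
$$\sum_j\lambda^{j/2}|G_j|_1\le\kappa\eta.\tag{6.3}$$
Indeed, we can then take $n$ and the scalars that attain $\eta$, absorb $\lambda^{b/2}$ into those scalars, and bound $\lambda^{a/2}$ by one.

**Hilbert norms at each scale.** For $s\ge0$, define the integer intervals
$$I_s:=[2^s-1,\,4\cdot2^s-1),\qquad J_s:=[3\cdot2^s-3,\,6\cdot2^s-3).$$
Both have $3\cdot2^s$ elements. The $J_s$ partition the nonnegative integers, and each $j\in J_s$ has at least $2^s$ representations $j=a+b$ with $a,b\in I_s$.

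Let $n=2^s$ and apply (6.1) to $\Gamma_{5n}$. Denote by $\pi_s(\mu)$ and $\pi'_s(\nu)$ the marginals of the resulting probability vectors. For $0\le\tau<n$, the shift $(a,b)\mapsto(a+\tau,b-\tau)$ maps $I_s\times I_s$ into $[0,5n)^2$ and preserves $a+b$. Averaging (6.1) over these $n$ shifts and using the Cauchy–Schwarz inequality, we obtain
$$\Big|\sum_{a,b\in I_s}\sum_{\mu,\nu}G_{a+b}(\mu,\nu)\xi_{a\mu}\xi'_{b\nu}\Big|\le8\eta\Big(\sum_{a,\mu}\pi_s(\mu)|\xi_{a\mu}|^2\Big)^{1/2}\Big(\sum_{b,\nu}\pi'_s(\nu)|\xi'_{b\nu}|^2\Big)^{1/2}.\tag{6.4}$$
Here we used $5\sqrt2<8$ and the fact that each averaged weight is at most $1/n$ times the corresponding marginal.

We now make the weights vary slowly with the scale. Define the diagonal matrices
$$W_s:=\sum_{\ell\ge0}2^{-|s-\ell|/2}\operatorname{diag}\pi_\ell,$$
and define $W'_s$ in the same way from the $\pi'_\ell$. Then
$$W_s\ge\operatorname{diag}\pi_s,\qquad\operatorname{tr}W_s\le6,\qquad W_s\ge2^{-|s-\ell|/2}W_\ell,\tag{6.5}$$
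and likewise for $W'_s$. An index of weight zero at all scales corresponds, by (6.4), to a row or column that vanishes in every $G_j$. We delete those indices, so that all the weights are invertible.

Put
$$M_{ss'}:=\big(W_s^{-1/2}G_{a+b}W_{s'}'^{-1/2}\big)_{a\in I_s,\,b\in I_{s'}},\qquad y_s:=\Big(2^s\sum_{j\in J_s}\|W_s^{-1/2}G_jW_s'^{-1/2}\|_{\rm HS}^2\Big)^{1/2}.$$
By (6.4), the count of representations, and the Cauchy–Schwarz inequality, respectively,
$$\|M_{ss}\|\le8\eta,\qquad y_s\le\|M_{ss}\|_{\rm HS},\qquad\sum_{j\in J_s}|G_j|_1\le6\sqrt3\,y_s.\tag{6.6}$$
The sequence $y$ is summable, by (6.5) and the exponential decay of $G_j$. We set $y_s=0$ for $s<0$.

**Interactions between distant scales.** Let $s\le s'-2$. If $a\in I_s$ and $b\in I_{s'}$, then $a+b\in J_\ell$ for some $\ell\in\{s'-2,s'-1,s'\}$. Each value of $a+b$ occurs at most $3\cdot2^s$ times. By (6.5),
$$\|M_{ss'}\|_{\rm HS}^2\le3\cdot2^s\,2^{(s'-s)/2}\sum_{\ell=s'-2}^{s'}2^{-\ell}y_\ell^2.$$
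The same bound holds for $M_{s's}$. Hence
$$\max\{\|M_{ss'}\|_{\rm HS},\|M_{s's}\|_{\rm HS}\}\le4\cdot2^{-(s'-s)/4}(y_{s'}+y_{s'-1}+y_{s'-2}).\tag{6.7}$$

**The scales share the dimension.** Restrict $s$ and $s'$ to one residue class modulo $24$. The Hilbert–Schmidt operator $M=(M_{ss'})$ factors through $E$, so it has rank at most $d$. Let $\Pi=(\Pi_{ss'})$ be the orthogonal projection onto its range, and put $\delta_s=\|\Pi_{ss}\|_{\rm HS}$. Within this residue class,
$$\sum_s\delta_s\le\operatorname{tr}\Pi\le d,\qquad\sum_s\delta_s^2\le\|\Pi\|_{\rm HS}^2\le d.$$

The identity $M=\Pi M$ gives $M_{ss}=\Pi_{ss}M_{ss}+\sum_{s'\ne s}\Pi_{ss'}M_{s's}$. By (6.6) and (6.7), for every $s\ge0$,
$$y_s\le8\eta\delta_s+4\sum_{i\ge1}2^{-6i}\sum_{e=0}^{2}(y_{s-e}+y_{s+24i-e}).$$
The last term is a convolution of $y$ with a kernel of total mass $24/63<1/2$. Taking $\ell^1$ and $\ell^2$ norms over all $24$ residue classes yields
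$$\|y\|_1\le16\cdot24\,d\,\eta,\qquad\|y\|_2\le16\sqrt{24d}\;\eta.$$

By (6.6), the left side of (6.3) is at most
$$6\sqrt3\,\min\Big\{\|y\|_1,\ \|y\|_2\Big(\sum_{s\ge0}\lambda^{3(2^s-1)}\Big)^{1/2}\Big\}.$$
The remaining sum is at most $C\log\frac2{1-\lambda}$, which proves (6.3). $\blacksquare$

### 6.5 Proof of Lemma 5.2

Let $v$ be a functional of norm at most one on $E'$. By polarization, the symmetric $m$-linear form $\Psi$ associated with $v\circ\Phi_m$ has norm at most $m^m/m!\le e^{m-1}$.

Put $y_\alpha=r^{|\alpha|}\xi_\alpha$ and restrict to finitely many indices. Regard $\Psi(y_{\alpha_1},\dots,y_{\alpha_m})$ as a matrix whose columns are indexed by $\alpha_m$. Its rank is at most $d$. By (6.2),
$$\sum_{\alpha_1,\dots,\alpha_m}|\Psi(y_{\alpha_1},\dots,y_{\alpha_m})|\le\sqrt{2d}\sup_{\|y\|\le[\xi]}\ \sum_{\alpha_1,\dots,\alpha_{m-1}}|\Psi(y_{\alpha_1},\dots,y_{\alpha_{m-1}},y)|.$$
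Repeat this step until one index remains, and bound the last sum by the definition of $[\xi]$. We obtain
$$[\Phi_m(\xi)]\le(e\sqrt{2d})^{m-1}[\xi]^m\le2^{1-m}[\xi].$$
Summation over $m$ proves the claim. $\blacksquare$

### 6.6 Proof of Lemma 5.4

For $\tau>0$, consider
$$k_\tau(\zeta):=\frac1{1+\tau(1-\zeta)}=\sum_{j\ge0}\frac{\tau^j}{(1+\tau)^{j+1}}\zeta^j,\qquad\beta:=\sum_{s=1}^S(-1)^sk_{64^s}.$$
For $\zeta\in\mathbb D$, the number $w=1-\zeta$ has positive real part. Hence
$$\int_0^\infty|\partial_\tau k_\tau(\zeta)|\,d\tau\le\int_0^\infty\frac{|w|}{1+\tau^2|w|^2}\,d\tau=\frac\pi2.$$
Pairing consecutive terms of $\beta$, and using $k_\infty=0$ if $S$ is odd, shows that $|\beta|\le2$.

The coefficients of $k_\tau$ form a probability distribution with mean $\tau$, and each is at most $1/\tau$. For $\tau=64^s$, the mass outside $[\tau/8,8\tau)$ is therefore at most $1/8+1/8$. These $S$ intervals are disjoint. On each of them, we keep the corresponding term of $\beta$ and subtract the others. This gives
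$$\sum_{j<8\cdot64^S}|\beta_j|\ge\tfrac34S-\tfrac14S=\tfrac12S.$$

Let $R$ be a Rudin–Shapiro polynomial of degree $m-1$ and define
$$\Theta(\zeta):=\frac{\zeta R(\zeta)\beta(\zeta^m)}{2\sqrt{2m}}.$$
Then $|\Theta|\le1$. The function $\beta$ is a quotient of polynomials of degrees at most $S-1$ and $S$, so $\Theta$ has degree at most $mS$. For $0\le i<m$, its coefficient of index $1+i+mj$ is $\pm\beta_j/(2\sqrt{2m})$. Therefore
$$\sum_{j\le8m64^S}|\theta_j|\ge\frac{mS}{4\sqrt{2m}}\ge\frac{S\sqrt m}{6}.\qquad\blacksquare$$
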